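# Rate-Optimal Learning of Adversarial Linear CMDPs with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms for linear constrained Markov decision processes (CMDPs) with adversarial losses build a new policy in every episode and evaluate it on all past transitions. Over $K$ episodes this takes memory of order $K$ and time of order $K^2$, and the analysis must cover an intricate policy class. We show that these costs are avoidable. Our algorithm attains $\widetilde O(\sqrt K)$ regret and hard constraint violation with memory and per-episode time *polylogarithmic in $K$*. It stores no transitions and executes only $O(\log^3K)$ distinct deterministic policies in the whole run. The guarantee holds with high probability against an adaptive adversary, without Slater's condition, when only the total loss of each episode is observed. The main tool is a projective cutting-plane method, in which every change of the working set of policies increases a bounded determinant. It also gives $\widetilde O(\sqrt K)$ regret for adversarial linear bandits with $O(\log^2K)$ linear optimization calls in total.

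## 1 Introduction

A CMDP models an agent that minimizes a loss while keeping expected costs within a budget. Linear function approximation allows the state space to be very large, and adversarial losses allow the objective to change from one episode to the next.

Yu, Bae and Lee (2026) were the first to learn linear CMDPs with adversarial losses. They obtained $\widetilde O(K^{3/4})$ regret and cumulative violation under full information and Slater's condition. Their bottleneck was the covering number of the policies produced by mirror descent with mixing. They asked whether $\widetilde O(\sqrt K)$ is attainable and whether bandit feedback suffices. Yu, Wei and Lee (2026) then reached $\widetilde O(\sqrt K)$ under full information, including for hard violation, by keeping the policy class simpler. Without constraints, efficient $\widetilde O(\sqrt K)$ algorithms are now also known under bandit feedback (Liu, Wei and Zhou, 2026; Kulkarni et al., 2026).

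Covering numbers enter the two CMDP analyses because each new policy is evaluated on the data that produced it. The same design makes the agent keep every transition and reread it in every episode. Its resources do not grow with the number of states, but they grow linearly with its lifetime.

With a fixed loss, this is unnecessary. Logarithmically many policies suffice (Gao et al., 2021; Wang et al., 2021), and old data can be regenerated by rerunning old policies (Zanette and Wainwright, 2022). An adversary appears to defeat both ideas. It can keep moving the best policy, and it can make old policies expensive to rerun. This leads to the following question.

> *Does rate-optimal learning against an adversary require a rich class of policies and a record of the past?*

**Main Contributions.** We show that it requires neither.

- Algorithm 1 attains $\widetilde O(\sqrt K)$ regret and hard violation with polylogarithmic memory and per-episode time (Theorem 1). To our knowledge, no such result was known even for unconstrained adversarial linear MDPs with full information. The algorithm needs only bandit feedback, so it covers both questions of Yu, Bae and Lee at once.

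- The algorithm executes $O(\log^3K)$ distinct greedy policies. Every regression uses fresh episodes, so the proof has no covering argument.

- The method extends to adversarial constraints (Corollary 1). For adversarial linear bandits it makes $O(\log^2K)$ oracle calls in total (Corollary 2), compared with $\widetilde O(K)$ in Ito et al. (2019).

The improvement concerns the dependence on $K$. Our polynomial factors in the dimension and horizon are considerably larger than those of Yu, Wei and Lee. Appendix A discusses further related work.

## 2 Problem Setting

**Finite-Horizon Adversarial CMDP.** The state space $\mathcal S$ is finite but arbitrarily large, and the action space $\mathcal A$ is finite. Episodes have $H$ steps, start at a fixed state $s_1$, and follow unknown kernels $\mathbb P_h$.

Before episode $k$, an adversary that has seen the entire past chooses losses $f_h^k:\mathcal S\times\mathcal A\to[0,1]$. Cost functions $g_h^k:\mathcal S\times\mathcal A\to[0,1]^m$ are drawn afresh from a fixed distribution with means $g_h$. We allow $m=0$.

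The agent then chooses a *mixture* $\mu^k$, which is a finitely supported distribution over deterministic Markov policies. It draws one policy from $\mu^k$ and runs it. It observes the trajectory, the costs $g_h^k(s_h,a_h)$, and the total loss
$$L_k=\sum_{h=1}^H f_h^k(s_h,a_h).$$

Let $V_f^\pi$ be the expected total of $f$ under a policy or mixture $\pi$, and let $V_{g,j}^\pi$ be the expected total of the $j$th cost. Given budgets $b_1,\dots,b_m$, let $\Pi_b$ be the set of randomized Markov policies with $V_{g,j}^\pi\le b_j$ for all $j$. Define
$$\mathrm{Regret}(K)=\max_{\pi\in\Pi_b}\sum_{k=1}^K\big(V_{f^k}^{\mu^k}-V_{f^k}^{\pi}\big),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\max_j\big[V_{g,j}^{\mu^k}-b_j\big]_+ .$$
This is the *hard* violation, in which safe episodes do not cancel unsafe ones. By Azuma's inequality, our bounds also hold for the regret and *cumulative* violation of the policies drawn from the mixtures. Those are the criteria of Yu, Bae and Lee.

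**Linear CMDP.** There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$\mathbb P_h(s'\mid s,a)=\phi(s,a)^\top\psi_h(s'),\qquad f_h^k=\phi^\top\theta_h^k,\qquad g_{h,j}=\phi^\top\theta_{g,h,j}.$$
The vectors $\sum_{s'}|\psi_h(s')|$, $\theta_h^k$ and $\theta_{g,h,j}$ have norm at most $\sqrt d$, where the absolute value is entrywise. Unmarked norms are Euclidean or operator norms. We write $\phi_h=\phi(s_h,a_h)$.

**Assumption 1 (Feasibility).** The set $\Pi_b$ is nonempty.

**Occupancy Vectors.** Put $D=dH+m$, $n=D+1$, $R=H\sqrt{m+1}$ and $\epsilon=1/K$. Let $o_h\in\mathbb R^D$ contain $\phi_h$ in its $h$th block of $d$ coordinates, the observed step-$h$ costs in its last $m$ coordinates, and zeros elsewhere. Define
$$x(\pi)=\mathbb E^\pi\sum_{h=1}^H o_h,\qquad \theta^k=(\theta_1^k,\dots,\theta_H^k,0).$$
Then $\|x(\pi)\|\le R$, $V_{f^k}^\pi=\langle\theta^k,x(\pi)\rangle$ and $V_{g,j}^\pi=x(\pi)_{dH+j}$. Let $\mathcal X=\{x(\pi):\pi\in\Pi_b\}$, and let $\mathcal X^+$ be its closed $\epsilon$-neighborhood. The agent knows neither set.

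We count memory in real numbers and time in arithmetic operations and feature evaluations.

## 3 Challenges and Novel Techniques

**Novelty 1: A Determinant That Limits Changes of Policy.** We keep affine functions $c_1,\dots,c_n$ that are nonnegative on $\mathcal X^+$. Their sum $c$ satisfies
$$0\le c(x)\le \widetilde O(\sqrt K)-(\text{regret so far against }x)\qquad\text{for all }x\in\mathcal X^+ .$$
Keeping this invariant proves the regret bound.

The functions also determine $n$ *targets* around the point where they are all equal. During a *phase*, the agent randomizes among these targets. If their cumulative losses stay close, the targets need not change. If the losses separate, the agent shifts toward the better targets and beats their center. This gain lets us rescale the $c_i$ so that their determinant grows by a factor $1+\Omega(n^{-2})$.

Learning that a target is unattainable increases the same determinant. Since $\mathcal X^+$ contains a ball on which $c$ is polynomially bounded, there can be only $\widetilde O(n^3)$ phases, whatever the losses are.

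**Novelty 2: Absorbing Bandit Error by Shrinking.** Losses are estimated only at the targets, and extrapolating to a distant comparator $x$ magnifies the error. However, the magnified error is at most a small multiple of $c(x)$. Shrinking all the $c_i$ slightly therefore absorbs it for every comparator at once. This yields a high-probability bound against adaptive adversaries.

**Novelty 3: Tracking a Target without Stored Data.** Each target $y$ is handed to a *tracker*. The tracker either plays mixtures whose occupancy vectors approach $y$ or returns a hyperplane separating $y$ from $\mathcal X^+$. This task does not involve the losses. The tracker can regenerate data by rerunning its earlier mixtures, because they all aim at the same $y$. A rerun incurs the same tracking error as the original run, whatever the adversary has done in between.

## 4 Algorithm

Given $\delta\in(0,1)$, set
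$$N_1=\lfloor5dH\log(1+K)\rfloor+1,\qquad N_2=\lceil2n^2\log(10RK)\rceil,\qquad \iota=\lceil\log(12dHN_1N_2K^2/\delta)\rceil,$$
$$\lambda=8\iota,\qquad \beta=17R\sqrt{d\iota},\qquad F=11\beta HN_1\sqrt{HN_2},\qquad E=5nF.$$

We identify an affine function $a$ on $\mathbb R^D$ with a vector in $\mathbb R^n$ through $a(x)=\langle a,(1,x)\rangle$. Let $T$ be the matrix with rows $c_1,\dots,c_n$, and let $c=\sum_ic_i$. Let $\mathcal H$ consist of the functions
$$x\mapsto R+1-\langle v,x\rangle\quad(\|v\|=1),\qquad x\mapsto b_j+\epsilon-x_{dH+j}\quad(j\le m).$$
These are nonnegative on $\mathcal X^+$.

---

**Algorithm 1: Projective Cutting Planes for Adversarial Linear CMDPs**

Initialize $c_i(x)=x_i+R+1$ for $i\le D$, and $c_n(x)=D(R+1)-\sum_ix_i$. Repeat the following *iteration* until $K$ episodes have been played.

1. Set $\xi_i=T^{-1}(\mathbf 1-e_i/2)$ for $i\le n$.
2. If $\langle a,\xi_i\rangle<0$ for some $a\in\mathcal H$ and some $i$, call $\mathrm{Pivot}(a)$ and begin the next iteration.
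3. Write $\xi_i=w_i(1,y_i)$. Start $\mathrm{Track}(y_i)$ for each $i$, and set
$$W=\sum_iw_i,\quad q=\frac wW,\quad \tau=\frac1{200nW},\quad \bar\ell=\Big\lfloor\Big(\frac{\tau}{100n^2E}\Big)^2\Big\rfloor,\quad \widehat G=0.$$
4. While $\|\widehat G\|<\tau$, this iteration has used fewer than $\bar\ell$ episodes, no tracker has returned a cut, and episodes remain:
   - Set $u_k=-\widehat G/(4\tau)$ and $p_{k,i}=q_i\big(1+\langle u_k,e_i-q\rangle\big)$.
   - Draw $i_k\sim p_k$ and let tracker $i_k$ play episode $k$.
   - Add $\widehat G_k=\dfrac{q_{i_k}}{p_{k,i_k}}L_k\,(e_{i_k}-q)$ to $\widehat G$.
5. Set $\rho=\|\widehat G\|/\tau$. If all $\bar\ell$ episodes were used, replace $\rho$ by $\max\{\rho,1\}$.
6. Replace each $c_i$ by $(1+\alpha_i)c_i$, where
$$\alpha=\frac1{200n}\Big(\frac{\rho^2}{8}\nu-\frac{2\widehat G}{\tau}-\frac{\mathbf 1}{50n^2}\Big),\qquad \nu=\frac{2}{n-1/2}\mathbf 1-2q.$$
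7. If any tracker returned a cut, call $\mathrm{Pivot}$ on one such cut. Delete all trackers.

**Pivot$(a)$.** Scale $a$ by a positive number so that $a=\sum_j\gamma_jc_j$ with $\max_j\gamma_j=\gamma_r=1$. With $t=1/(5n^2)$, replace $c_r$ by $(1-t)c_r+ta$, and replace $c_j$ by $(1-t\gamma_j)c_j$ for $j\ne r$.

---

The episodes of one execution of line 4 form a *phase*, which may be empty. Passing line 2 guarantees that $w_i>0$, $\|y_i\|\le R+1$ and $(y_i)_{dH+j}\le b_j+\epsilon$.

In line 4 we have $\|u_k\|\le1/4$ and $\|e_i-q\|\le\sqrt2$. Hence $p_k$ is a distribution with $p_{k,i}\ge q_i/2$, and $\|\widehat G_k\|^2\le8H^2$.

A tracker computes until it needs an episode, then waits until line 4 gives it one.

---

**Algorithm 2: Track$(y)$**

Start with an empty *schedule*, which is a list of pairs $(\mu,r)$. A *pass* plays each listed mixture $\mu$ for $r$ fresh episodes. In rounds $t=1,2,\dots$, do the following.

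1. Start with the unit ball of $\mathbb R^D$ as the current ellipsoid. For $j=1,\dots,N_2$:
   - Let $\omega$ be its center and let $v_j=\omega/\|\omega\|$, or any unit vector if $\omega=0$.
   - Set $(\pi_j,z_j)=\mathrm{Plan}(v_j)$ and $\zeta_j=z_j+\epsilon v_j-y$.
   - If $\langle v_j,\zeta_j\rangle<0$, stop and return the *cut* $a(x)=\langle v_j,z_j-x\rangle+\epsilon$.
   - If $\zeta_j=0$, go to line 2. Otherwise take an ellipsoid step that keeps $\{v:\langle v-\omega,\zeta_j\rangle\le0\}$.
2. Find a mixture $\mu_t$ of the $\pi_j$ with $\|\sum_j\mu_t(j)\zeta_j\|\le2\epsilon$.
3. Take the matrices $\widehat\Lambda_h$ of the last call to Plan. Play $\mu_t$ until the values $\frac1H\sum_h\|\phi_h\|^2_{\widehat\Lambda_h^{-1}}$ of these episodes sum to at least $1$. Let $r_t$ be the number of episodes used, and append $(\mu_t,r_t)$ to the schedule.

**Plan$(v)$.** Let $Z_{H+1}=0$ and $C_v=\{z:|\langle v,z\rangle|\le R,\ \|z-\langle v,z\rangle v\|\le R\}$. For $h=H,\dots,1$, make one new pass and form, from running sums over that pass,
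$$\widehat\Lambda_h=\lambda I+\sum\phi_h\phi_h^\top,\qquad \widehat\Gamma_h=\Big(\sum\big(o_h+Z_{h+1}(s_{h+1})\big)\phi_h^\top\Big)\widehat\Lambda_h^{-1}.$$
Then define
$$\widetilde Z_h(s,a)=\widehat\Gamma_h\phi(s,a)+\beta\|\phi(s,a)\|_{\widehat\Lambda_h^{-1}}\,v,$$
$$\pi_h(s)\in\arg\max_a\langle v,\widetilde Z_h(s,a)\rangle,\qquad Z_h(s)=\mathrm{Proj}_{C_v}\widetilde Z_h(s,\pi_h(s)).$$
Return $(\pi,Z_1(s_1))$.

---

The functions $\pi_h$ and $Z_h$ are stored through their matrices and evaluated only at visited states. A returned policy takes $O(d^2H)$ numbers.

### 4.1 Comparison with Policy Mixing

The table shows the dependence on $K$, with logarithmic factors omitted from the rate and time columns.

| Algorithm | Loss feedback | Rate | Memory | Total time | Distinct policies |
|---|---|---|---|---|---|
| Yu, Bae and Lee | full | $K^{3/4}$ | $K$ | $K^2$ | up to $K$ |
| Yu, Wei and Lee, Algorithm 1 | full | $\sqrt K$ | $K$ | $K^2$ | up to $K$ |
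| This paper | episode total | $\sqrt K$ | $\mathrm{polylog}\,K$ | $K$ | $\log^3K$ |

Policy mixing controls regret on windows of episodes, which is what the drift analysis of Yu, Bae and Lee uses. Our invariant instead carries gains from one window into later ones.

This difference is necessary. Take $H=1$ and $K$ actions $a_j$ that are unit vectors in dimension $O(\log K)$ with pairwise inner products at most $1/2$. In the $j$th block of $\ell$ episodes, let the loss be $(1-\langle a_j,a\rangle)/2$. An agent that never uses $a_j$ has regret at least $\ell/4$ on that block. Thus $\widetilde O(\sqrt K)$ regret on *every* window requires $\widetilde\Omega(\sqrt K)$ deterministic policies.

### 4.2 Main Result

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies the following.*

1. *$\mathrm{Regret}(K)=\widetilde O(n^{9/2}F\sqrt K)$ and $\mathrm{Violation}(K)=\widetilde O(n^2F\sqrt K)$, where $n=dH+m+1$ and $F=\widetilde O\big(n\sqrt{(m+1)d^3H^7}\big)$. For a single constraint,*
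$$\mathrm{Regret}(K)=\widetilde O\big(d^7H^9\sqrt K\big),\qquad \mathrm{Violation}(K)=\widetilde O\big(d^{9/2}H^{13/2}\sqrt K\big).$$
2. *The mixtures $\mu^1,\dots,\mu^K$ together contain $O(n^7\log^3(nK/\delta))$ deterministic policies.*
3. *The memory is $\mathrm{poly}(n,\log(K/\delta))$, and the time per episode is $|\mathcal A|\,\mathrm{poly}(n,\log(K/\delta))$.*

*Here $\widetilde O$ hides polynomial factors in $\log(nK/\delta)$.*

The $\sqrt K$ regret rate is optimal already for one state, two actions and full information.

**Corollary 1 (Adversarial constraints).** *Suppose instead that the adversary chooses scalar linear costs $g^k$, normalized like the losses and revealed after episode $k$. Suppose some policy has $V_{g^k}^\pi\le b$ for all $k$. Then the regret against all such policies, and $\sum_k[V_{g^k}^{\mu^k}-b]_+$, can both be made $\widetilde O(d^7H^9\sqrt K)$ with probability at least $1-\delta$. Parts 2 and 3 of Theorem 1 still hold.*

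**Corollary 2 (Adversarial linear bandits).** *Let a compact subset of the unit ball of $\mathbb R^d$ be given by a linear optimization oracle, and let an adaptive adversary choose loss vectors in the unit ball. Under bandit feedback, there is an algorithm that plays only oracle outputs and, with probability at least $1-\delta$, has regret $\widetilde O(d^{9/2}\sqrt K)$ and makes $O(d^6\log^2(2dK/\delta))$ oracle calls in total.*

## 5 Analysis

This section states five lemmas and derives Theorem 1 from them. Their proofs are in Appendices B–D.

**Good Event.** We first analyze a tracker in isolation.

**Lemma 1.** *Let $\|y\|\le R+1$, and run $\mathrm{Track}(y)$ for at most $K$ episodes. With probability at least $1-6dHN_1N_2e^{-\iota}$:*

- *(a) any returned cut is nonnegative on $\mathcal X^+$ and negative at $y$;*
- *(b) at most $N_1$ rounds are started;*
- *(c) for every $\ell$, the mixtures of the first $\ell$ episodes satisfy $\sum\|x(\mu)-y\|\le F\sqrt\ell$.*

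*These statements hold surely before the tracker's first episode.*

For the targets in force at episode $k$, define
$$y_0=\sum_iq_iy_i,\qquad \bar y_k=\sum_ip_{k,i}y_i,\qquad G_k=\big(q_i\langle\theta^k,y_i-y_0\rangle\big)_{i\le n}.$$
Let $\mathcal E$ be the event that every tracker satisfies (a)–(c), that $\sum_k\langle\theta^k,y_{i_k}-\bar y_k\rangle\le E\sqrt K$, and that every phase $I$ satisfies
$$\Big\|\sum_{k\in I}(\widehat G_k-G_k)\Big\|\le E\sqrt{|I|},\qquad \Big|\sum_{k\in I}\langle u_k,\widehat G_k-G_k\rangle\Big|\le E\sqrt{|I|}.\tag{1}$$

**Lemma 2.** $\Pr[\mathcal E]\ge1-\delta$.

**Determinant Bound.** The rest of the argument is deterministic. Call $T$ *valid* if it is invertible and its rows are nonnegative on $\mathcal X^+$.

**Lemma 3.** *Let $T$ be valid and let $a$ be nonnegative on $\mathcal X^+$. Suppose $\langle a,\xi\rangle<0$, where $T\xi=\mathrm{diag}(\mathbf 1+\alpha)(\mathbf 1-e_i/2)$ and $\|\alpha\|_\infty\le1/(20n)$. Then $\mathrm{Pivot}(a)$ is well defined, keeps $T$ valid, leaves $c$ unchanged, and increases $\log|\det T|$ by at least $1/(26n^2)$.*

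**Lemma 4.** *Assume $\mathcal E$, and let $T$ be valid at the start of a phase $I$. Then $\|\alpha\|\le1/(20n)$ in line 6, so $T$ stays valid. That line changes $\log|\det T|$ by at least $(\rho^2-\frac12)/(3200n^2)$. For every $x\in\mathcal X^+$,*
$$c^{\rm new}(x)-c(x)\le\sum_{k\in I}\langle\theta^k,x-\bar y_k\rangle+13n^2E\sqrt{|I|+1}.$$

**Lemma 5.** *Assume $\mathcal E$. Algorithm 1 makes at most $J=O(n^3\log(nK/\delta))$ iterations, and for every $x\in\mathcal X$,*
$$\sum_{k=1}^K\langle\theta^k,\bar y_k-x\rangle\le E+13n^2E\sqrt{J(K+J)}.$$

**Proof of Theorem 1.** Assume $\mathcal E$. At most $nJ$ trackers share the $K$ episodes. By (c) and Cauchy–Schwarz,
$$\sum_k\|x(\mu^k)-y_{i_k}\|\le F\sqrt{nJK}.\tag{2}$$
Every target meets the budgets within $\epsilon$, so $\mathrm{Violation}(K)\le1+F\sqrt{nJK}$.

The regret against $x\in\mathcal X$ is
$$\underbrace{\sum_k\langle\theta^k,x(\mu^k)-y_{i_k}\rangle}_{\rm(I)}+\underbrace{\sum_k\langle\theta^k,y_{i_k}-\bar y_k\rangle}_{\rm(II)}+\underbrace{\sum_k\langle\theta^k,\bar y_k-x\rangle}_{\rm(III)}.$$
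Since $\|\theta^k\|\le\sqrt n$, inequality (2) bounds (I) by $nF\sqrt{JK}$. The good event bounds (II), and Lemma 5 bounds (III). For $K\ge J$ the total is $O(n^3F\sqrt{JK})$. For $K<J$ the regret is at most $HK\le H\sqrt{JK}$. This proves part 1.

Each tracker creates at most $N_1N_2$ policies. The total is at most $nJN_1N_2$, which proves part 2.

The memory holds $T$, the variables of the current phase, and $n$ trackers. Each tracker holds its policies, its schedule, one ellipsoid, the vectors $\zeta_j$ and the running sums. Line 2 of Track minimizes a convex function of at most $N_2$ variables to accuracy $\epsilon$, which takes $\mathrm{poly}(n,\log K)$ operations and memory by the ellipsoid method. Playing an episode and updating the sums takes $|\mathcal A|\,\mathrm{poly}(n,\log K)$ operations. The remaining work, over the whole run, is linear algebra for at most $J$ iterations and $nJN_1N_2$ calls to Plan. This proves part 3. ∎

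## 6 Conclusion

Adversarial linear CMDPs can be learned at the optimal rate in $K$ with polylogarithmic memory, near-linear total time, and polylogarithmically many greedy policies. The construction is theoretical: its polynomial factors are large, and we do not analyze finite-precision arithmetic. Two questions remain. Can the best known dependence on $d$ and $H$ be reached with the same memory? Can the hard violation bound be obtained with a Markov policy, rather than a mixture, in each episode?

## A Related Work

**Adversarial Linear MDPs.** Sherman et al. (2024) and Cassel and Rosenberg (2024) obtain $\widetilde O(\sqrt K)$ regret under full information by regressing on stored transitions. Liu, Wei and Zimmert (2024) treat the bandit problem as a linear bandit over feature expectations, as we do.

**Small Memory and Few Policies.** Replacing stored data by reruns of stored policies is an idea of Zanette and Wainwright (2022), who treat fixed rewards. Levy et al. (2026) give small-memory adversarial algorithms for tabular MDPs, with memory proportional to $|\mathcal S||\mathcal A|$. Using few policies differs from switching rarely. Our agent switches often, as any rate-optimal adversarial bandit algorithm must (Altschuler and Talwar, 2018).

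**Origins of the Tools.** Pivot is a homogeneous form of the simplices method of Yamnitsky and Levin (1982), and line 6 resembles the projective scaling of Karmarkar (1984). Bubeck, Lee and Eldan (2017) use negative regret to pay for restarts. Lee et al. (2020) lift to a cone to offset estimation error at the comparator.

Matching feature expectations by mixtures goes back to Abbeel and Ng (2004), and Miryoosefi et al. (2019) apply it to constraints. Lines 1–2 of Track follow the ellipsoid method for separating or decomposing a point (Grötschel et al., 1988; Garber, 2017). Plan is a vector-valued version of the optimistic value iteration of Jin et al. (2020).

The step we believe to be new is charging both loss updates and cuts to one determinant, which bounds the number of phases for every loss sequence.

## B Analysis of the Tracker

We prove Lemma 1. Consider the first $N_1$ rounds of a tracker with no limit on its episodes. Define the population design matrices of round $t$ by
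$$\Lambda_{t,h}=\lambda I+\sum_{t'<t}r_{t'}\,\mathbb E^{\mu_{t'}}[\phi_h\phi_h^\top].$$

**Step 1: One regression.** Condition on everything before the pass for step $h$. The schedule and $Z_{h+1}$ are then fixed, $\|Z_{h+1}\|\le2R$, and the episodes of the pass are independent.

Apply Lemma 7 after conjugating by $\Lambda_{t,h}^{-1/2}$, treating $\lambda I$ as $\lambda$ deterministic summands. With probability at least $1-2de^{-\iota}$,
$$\tfrac12\Lambda_{t,h}\preceq\widehat\Lambda_h\preceq2\Lambda_{t,h}.\tag{3}$$

By linearity, $\mathbb E[o_h+Z_{h+1}(s_{h+1})\mid s_h,a_h]=\Gamma_h\phi_h$ for a matrix with
$$\|\Gamma_h\|\le\sqrt{1+md}+2R\sqrt d\le3R\sqrt d.$$
Let $\eta$ denote the response minus this conditional mean, so that $\|\eta\|\le6R$. Then
$$(\widehat\Gamma_h-\Gamma_h)\widehat\Lambda_h^{1/2}=\sum\eta\,\phi_h^\top\widehat\Lambda_h^{-1/2}-\lambda\Gamma_h\widehat\Lambda_h^{-1/2}.$$
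Given the step-$h$ state–action pairs of the pass, the $\eta$ are independent and centered. Also $\sum\|\phi_h\|^2_{\widehat\Lambda_h^{-1}}\le d$. Lemma 6 in the Frobenius norm bounds the first term by $6R\sqrt{2d\iota}$ with probability at least $1-2e^{-\iota}$. The second term has norm at most $3R\sqrt{d\lambda}$. These bounds sum to at most $\beta$, so
$$\|(\widehat\Gamma_h-\Gamma_h)\phi\|\le\beta\|\phi\|_{\widehat\Lambda_h^{-1}}\qquad\text{for all }\phi.\tag{4}$$
For the empty schedule, (3) and (4) hold surely.

**Step 2: One call to Plan.** Assume (3) and (4) for all $h$. We claim that the output $(\pi,z)$ satisfies
$$\langle v,z\rangle\ge\langle v,x(\pi')\rangle\ \text{ for every Markov policy }\pi',\qquad \|z-x(\pi)\|\le3\beta\,\mathbb E^\pi\sum_h\|\phi_h\|_{\Lambda_{t,h}^{-1}}.\tag{5}$$

Let $X_h^{\pi'}(s)=\mathbb E^{\pi'}[\sum_{h'\ge h}o_{h'}\mid s_h=s]$. This vector has norm at most $R$, so it lies in $C_v$. Suppose that $\langle v,Z_{h+1}\rangle\ge\langle v,X_{h+1}^{\pi'}\rangle$ at all states. By (4),
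$$\langle v,\widetilde Z_h(s,a)\rangle\ge\langle v,\Gamma_h\phi(s,a)\rangle\ge\mathbb E\big[\langle v,o_h+X_{h+1}^{\pi'}(s_{h+1})\rangle\mid s,a\big].$$
Maximize over $a$. Projection onto $C_v$ clips the $v$-coordinate to $[-R,R]$, so $\langle v,Z_h\rangle\ge\langle v,X_h^{\pi'}\rangle$. Backward induction proves the first claim.

The projection is nonexpansive. With $a=\pi_h(s)$, inequality (4) therefore gives
$$\|Z_h(s)-X_h^\pi(s)\|\le2\beta\|\phi(s,a)\|_{\widehat\Lambda_h^{-1}}+\mathbb E\big[\|(Z_{h+1}-X_{h+1}^\pi)(s_{h+1})\|\mid s,a\big].$$
Unrolling this recursion and using (3) proves the second claim.

The first claim shows that a returned cut is nonnegative on $\mathcal X^+$. Its value at $y$ is $\langle v_j,\zeta_j\rangle<0$. This proves (a).

**Step 3: The mixture.** Suppose line 1 ends without a cut. We show that the convex hull of the $\zeta_j$ is within $\epsilon$ of the origin.

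Otherwise, all $N_2$ ellipsoid steps were taken, and some unit vector $v^*$ has $\langle v^*,\zeta_j\rangle\le-\epsilon$ for all $j$. We have $\|\zeta_j\|\le5R$. Hence every $v$ within $\epsilon/(10R)$ of $v^*/2$ lies in the unit ball and satisfies
$$\langle v,\zeta_j\rangle\le0\le\langle\omega,\zeta_j\rangle$$
at each step. This small ball lies in the final ellipsoid. Lemma 8 then gives $(\epsilon/(10R))^D\le e^{-N_2/(2n)}$, contradicting the choice of $N_2$.

Line 2 can therefore be carried out by minimizing to accuracy $\epsilon$, and it yields $\|\sum_j\mu_t(j)z_j-y\|\le3\epsilon$. Put
$$\sigma_t^2=\frac1H\,\mathbb E^{\mu_t}\sum_h\|\phi_h\|^2_{\Lambda_{t,h}^{-1}}.$$
By (5) and Cauchy–Schwarz,
$$\|x(\mu_t)-y\|\le3\epsilon+3\beta H\sigma_t.\tag{6}$$

**Step 4: The number of rounds.** Given the past, the summands in line 3 are i.i.d. and lie in $[0,1/\lambda]$. By (3), their mean $\bar u$ lies in $[\sigma_t^2/2,2\sigma_t^2]$. If $\sigma_t=0$, the round never ends.

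Otherwise, apply the scalar part of Lemma 7 to the first $\lfloor1/(2\bar u)\rfloor$ summands and to the first $\lceil2/\bar u\rceil$ summands. With probability at least $1-2e^{-\iota}$ we get $1/2\le r_t\bar u\le3$, and hence
$$\tfrac14\le r_t\sigma_t^2\le6.\tag{7}$$
Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
$$\prod_h\frac{\det\Lambda_{t+1,h}}{\det\Lambda_{t,h}}\ge1+Hr_t\sigma_t^2\ge\frac54>e^{1/5}.$$
Within the first $K$ episodes, $\prod_h\det(\Lambda_{t,h}/\lambda)\le(1+K)^{dH}$. So fewer than $N_1$ rounds are completed in that time, which proves (b).

**Step 5: Total error.** Call the episodes devoted to one mixture, in one pass or one execution of line 3, a *run*. There are at most
$$N_1(HN_1N_2+1)\le2HN_1^2N_2$$
runs. A run of $\mu_t$ has length $\ell'\le r_t$. By (6) and (7), its total error is at most $3\epsilon\ell'+3\beta H\sqrt{6\ell'}$. This also holds when $\sigma_t=0$.

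By Cauchy–Schwarz, the error over the first $\ell\le K$ episodes is at most
$$3\epsilon\ell+3\beta H\sqrt{12HN_1^2N_2\,\ell}\le F\sqrt\ell.$$
This proves (c). The failure probabilities sum to at most $N_1\big(HN_2(2d+2)+2\big)e^{-\iota}\le6dHN_1N_2e^{-\iota}$. ∎

## C Good Event

**Proof of Lemma 2.** A tracker uses only the transitions and costs of its own episodes. Given the mixture played, their law depends neither on the losses nor on when the episode occurs. We may therefore sample a stand-alone run when a tracker is first selected, and reveal one episode of that run at each selection. At most $K$ trackers are ever selected. By Lemma 1, all trackers satisfy (a)–(c) except with probability $6KdHN_1N_2e^{-\iota}$.

Let $B=\sqrt{dH}(R+1)$. Then $H\le B\le2R\sqrt n$ and $|\langle\theta^k,y_i\rangle|\le B$. Define
$$\Delta_k=\langle\theta^k,x(\mu^k)-y_{i_k}\rangle,\qquad \widetilde G_k=\frac{q_{i_k}}{p_{k,i_k}}(L_k-\Delta_k)(e_{i_k}-q).$$
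Condition on the past and on $\theta^k$. Given also $i_k=i$, the variable $L_k-\Delta_k$ has mean $\langle\theta^k,y_i\rangle$ and absolute value at most $2B$. Thus $\widetilde G_k$ has conditional mean
$$\sum_iq_i\langle\theta^k,y_i\rangle(e_i-q)=G_k,\tag{8}$$
and $\|\widetilde G_k-G_k\|\le8B$.

Apply Lemma 6 to $\widetilde G_k-G_k$ and to $\langle u_k,\widetilde G_k-G_k\rangle$ on every interval $I\subseteq[K]$. Terms for episodes that are never reached are set to zero. Since $F\ge17R\sqrt\iota$, both sums have norm at most
$$8B\sqrt{2\iota|I|}\le2nF\sqrt{|I|}.$$
A phase involves $n$ trackers, so (c) gives
$$\sum_{k\in I}\|\widehat G_k-\widetilde G_k\|\le3\sqrt n\sum_{k\in I}\|x(\mu^k)-y_{i_k}\|\le3nF\sqrt{|I|}.$$
Together with $\|u_k\|\le1/4$, these bounds prove (1).

Finally, $\langle\theta^k,y_{i_k}-\bar y_k\rangle$ is a martingale difference bounded by $2B$. Lemma 6 bounds its sum by $2B\sqrt{2\iota K}\le E\sqrt K$.

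The applications of Lemma 6 in this proof fail with total probability at most $6K^2e^{-\iota}$. The choice of $\iota$ makes the overall failure probability at most $\delta$. ∎

## D Determinant Analysis

**Proof of Lemma 3.** The nonzero affine function $a$ is nonnegative on a ball in $\mathcal X^+$, so it is positive somewhere on that ball. All $c_j$ are nonnegative there. Hence some coefficient of $a$ in the basis $(c_j)$ is positive, and the normalization $\gamma_r=\max_j\gamma_j=1$ is possible.

The new rows are nonnegative combinations of $a$ and the old rows. Their sum is $c-t\sum_j\gamma_jc_j+ta=c$. The coefficient of $c_r$ in the new $r$th row is $1$, so the determinant is multiplied by $\prod_{j\ne r}(1-t\gamma_j)$.

Put $s=1/(20n)$, $P=\sum_{j\ne r}[\gamma_j]_+\le n-1$ and $Q=\sum_j[-\gamma_j]_+$. The hypothesis $\langle a,\xi\rangle<0$ gives
$$(1-s)(1+P)-(1+s)Q\le\sum_j\gamma_j(1+\alpha_j)<\frac{\gamma_i(1+\alpha_i)}2\le\frac{1+s}2.$$
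Therefore $Q\ge(1-2s)(1+P)-\frac12\ge P+\frac25$. It follows that
$$\prod_{j\ne r}(1-t\gamma_j)\ge(1-tP)(1+tQ)\ge1+\frac{2t}5-t^2n^2=1+\frac1{25n^2}.$$
The logarithm of the last expression is at least $1/(26n^2)$. ∎

**Proof of Lemma 4.** Write $\ell=|I|$ and $G=\sum_{k\in I}G_k$.

*Identities.* The matrix $M=\mathbf 1\mathbf 1^\top-\frac12I_n$ has eigenvalues $n-\frac12$ and $-\frac12$. Hence the $\xi_i$ form a basis, and an affine function is determined by its values at the targets. Direct calculation gives $\mathbf 1^\top\nu=1/(n-\frac12)$ and $M\nu=q$. In particular, $\|\nu\|\le2$.

We have $c_j(y_i)=M_{ji}/w_i$ and $\mathbf 1^\top G_k=0$. Evaluating at each target verifies that, for all $x$,
$$W\sum_j\nu_jc_j(x)=1,\qquad -2W\sum_jG_{k,j}c_j(x)=\langle\theta^k,x-y_0\rangle.\tag{9}$$
By (8) and the definition of $p_k$,
$$\langle\theta^k,\bar y_k-y_0\rangle=\langle u_k,G_k\rangle.\tag{10}$$

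*The determinant.* If $\ell\ge1$, then $\tau\ge100n^2E\ge\|\widehat G_k\|$, so the phase ends with $\|\widehat G\|\le2\tau$. In every case, $\|\widehat G\|/\tau\le\rho\le2$. Since $\mathbf 1^\top\widehat G=0$,
$$\mathbf 1^\top\alpha\ge\frac1{200n^2}\Big(\frac{\rho^2}8-\frac1{50}\Big),\qquad \|\alpha\|\le\frac{2.5\rho+0.02}{200n}\le\frac1{20n}.$$
Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\sum_j\log(1+\alpha_j)\ge\frac1{200n^2}\Big(\frac{\rho^2}8-\frac1{50}-\frac{12.5\rho^2+0.001}{200}\Big)\ge\frac{\rho^2-1/2}{3200n^2}.$$

*The change in $c$.* By (1) and $\ell\le\bar\ell$, we have $\widehat G_j+\tau/(100n^2)\ge G_j$ for every $j$. Fix $x\in\mathcal X^+$, so that $c_j(x)\ge0$. Using $W\tau=1/(200n)$, (9) and (10),
$$\begin{aligned}\sum_j\alpha_jc_j(x)&=\frac{\rho^2\tau}8-2W\sum_j\Big(\widehat G_j+\frac\tau{100n^2}\Big)c_j(x)\\&\le\frac{\rho^2\tau}8+\sum_{k\in I}\langle\theta^k,x-y_0\rangle\\&=\sum_{k\in I}\langle\theta^k,x-\bar y_k\rangle+\frac{\rho^2\tau}8+\sum_{k\in I}\langle u_k,G_k\rangle.\end{aligned}\tag{11}$$

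Expanding $\|\widehat G\|^2$ gives
$$\sum_{k\in I}\langle u_k,\widehat G_k\rangle=-\frac{\|\widehat G\|^2-\sum_{k\in I}\|\widehat G_k\|^2}{8\tau}\le-\frac{\|\widehat G\|^2}{8\tau}+\frac{H^2\ell}\tau.$$
Here $H^2\ell/\tau\le E\sqrt\ell$, because $\tau\ge100n^2E\sqrt\ell$ and $E\ge H$. By (1), the last two terms of (11) therefore sum to at most
$$\frac{\rho^2\tau^2-\|\widehat G\|^2}{8\tau}+2E\sqrt\ell.$$
The fraction vanishes unless line 5 raised $\rho$ to $1$. In that case $\ell=\bar\ell$, and the fraction is at most $\tau/8\le12.5n^2E\sqrt{\ell+1}$. Since $n\ge2$, the total is at most $13n^2E\sqrt{\ell+1}$. ∎

**Proof of Lemma 5.** Initially $T$ is valid, $c\equiv2D(R+1)\le E$, and $|\det T|=2D(R+1)\ge1$.

Lemma 3 applies in line 2 with $\alpha=0$. It applies in line 7 with the $\alpha$ of line 6, because a tracker's cut satisfies $\langle a,\xi_i\rangle=w_ia(y_i)<0$. By induction with Lemma 4, $T$ stays valid. After every iteration, for all $x\in\mathcal X^+$,
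$$0\le c(x)\le E+13n^2E\sum_I\sqrt{|I|+1}-\sum_k\langle\theta^k,\bar y_k-x\rangle,\tag{12}$$
where the sums run over the phases and episodes so far.

Consider an iteration after which episodes remain. Either it makes a pivot, or its phase ends with $\rho\ge1$. Line 6 lowers $\log|\det T|$ by at most $1/(6400n^2)$. In both cases, Lemmas 3 and 4 give a net increase of at least $1/(6400n^2)$.

Now fix $x^\circ\in\mathcal X$. After $j$ such iterations, (12) gives
$$c(x^\circ)\le E+13n^2E(K+j)+2BK\le14n^2E(K+j).$$
Each $c_i$ is nonnegative on the $\epsilon$-ball around $x^\circ$, so $\|\nabla c_i\|\le Kc_i(x^\circ)\le Kc(x^\circ)$. Moving the origin to $x^\circ$ does not change $\det T$. Hadamard's inequality therefore gives $|\det T|\le(2Kc(x^\circ))^n$. Combining the two bounds,
$$j\le6400n^3\log\big(28n^2EK(K+j)\big).$$
Since $E$ is polynomial in $n$ and $\log(K/\delta)$, this forces $j=O(n^3\log(nK/\delta))$. At most one further iteration follows, which gives the bound $J$.

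Finally, apply (12) after the last iteration and use $\sum_I\sqrt{|I|+1}\le\sqrt{J(K+J)}$. ∎

## E Proofs of the Corollaries

**Proof of Corollary 1.** Take $m=0$, and let $\mathcal X$ consist of the occupancy vectors of policies feasible in every episode. Write $V_{g^k}^\pi=\langle\theta_g^k,x(\pi)\rangle$, where $\|\theta_g^k\|\le\sqrt{dH}$. The function
$$a_k(x)=b+\epsilon\sqrt{dH}-\langle\theta_g^k,x\rangle$$
is nonnegative on $\mathcal X^+$. After episode $k$, if $a_k$ is negative at a current target, treat it as a cut returned by that target's tracker.

The other cuts are valid for all policies by (5), and Lemmas 3–5 are pathwise. It is therefore harmless that $\mathcal X$ is determined in hindsight. The regret and resource bounds follow as before.

At most $\min\{J,K\}\le\sqrt{JK}$ episodes produce a cut $a_k$, and each adds at most $H$ to the violation. Every other episode adds at most $\sqrt{dH}\big(\epsilon+\|x(\mu^k)-y_{i_k}\|\big)$. Inequality (2) completes the proof. ∎

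**Proof of Corollary 2.** Replace actions $a$ and losses $\theta$ by $(1,a)/\sqrt2$ and $(1,\theta)/\sqrt2$. This gives an instance with $H=1$, $m=0$, $R=1$ and losses in $[0,1]$.

Implement $\mathrm{Plan}(v)$ by one oracle call, so that (5) holds with $z=x(\pi)$ and no episodes are needed. Let each tracker run lines 1–2 once and then play its mixture indefinitely. By Step 3 of Appendix B, its error is at most $3\epsilon$ per episode. Thus (a)–(c) hold surely with $F=17\sqrt\iota$.

Appendices C and D use only these properties, the inequality $F\ge17R\sqrt\iota$, and a polynomial bound on $F$. With $E=5nF$, the proof of Theorem 1 gives regret $\widetilde O(d^{9/2}\sqrt K)$. Azuma's inequality transfers this bound to the actions drawn. There are at most $nJ$ trackers, and each makes at most $N_2$ oracle calls. ∎

## F Auxiliary Lemmas

**Lemma 6 (Pinelis, 1994, Theorem 3.5).** *Let $X_1,\dots,X_N$ be martingale differences in a Hilbert space, with $\|X_i\|\le b_i$ for constants $b_i$. Then*
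$$\Pr\Big[\Big\|\sum_iX_i\Big\|>\Big(2\iota\sum_ib_i^2\Big)^{1/2}\Big]\le2e^{-\iota}.$$

**Lemma 7 (Chernoff bounds; Tropp, 2012, Theorem 1.1).** *Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq I/\lambda$ and $\sum_i\mathbb EX_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq2I$ with probability at least $1-2de^{-\lambda/8}$.*

*Let $S$ be a sum of independent scalars in $[0,1/\lambda]$. If $\mathbb ES\le1/2$, then $\Pr[S\ge1]\le e^{-\lambda/8}$. If $\mathbb ES\ge2$, then $\Pr[S\le1]\le e^{-\lambda/8}$.*

**Lemma 8 (Ellipsoid step; Grötschel et al., 1988, Chapter 3).** *Given an ellipsoid in $\mathbb R^D$ and a halfspace whose boundary passes through its center, one can compute in $O(D^2)$ operations an ellipsoid containing their intersection. Its volume is at most $e^{-1/(2(D+1))}$ times the original volume.*
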